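# The Regret Frontier of Neural Contextual Bandits under Unknown Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural contextual bandits estimate rewards with a wide network, which an adversary can mislead by altering the feedback. For an unknown corruption level $C$, Qi, Ban, Banerjee and He proved a regret bound of the form $\widetilde O(\tilde d\sqrt T+C\tilde d/\beta)$, with data-dependent $\tilde d$ and $\beta$, and left the lower bound open. We determine the best possible guarantee up to logarithmic factors. Suppose that each round offers $K$ arms in a fixed dimension $d$, and that the reward function has Neural Tangent Kernel (NTK) norm at most $S$. A learner with worst-case regret $B$ on clean rewards has worst-case regret of order at least

$$B+T\cdot\min\Big\{1,\;S\Big(\frac CB\Big)^{\frac1{2d-2}}\Big\}\cdot\min\Big\{1,\;\frac{KC}{B}\Big\}$$

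under corruption $C$. For every feasible $B$, one algorithm attains this rate for all $C$ simultaneously. For $d\ge16\log(2KT)$, the same holds without the first minimum, and the optimal algorithm trains ReLU networks by gradient descent. This algorithm also has a data-dependent bound for arbitrary reward functions. It removes the term $\tilde d\sqrt T$, the factor $1/\beta$, and the least NTK eigenvalue from the earlier theorem.

## 1 Introduction

A contextual bandit learner repeatedly chooses one of $K$ arms and observes only that arm's reward. Neural bandit algorithms [2] fit a network to this feedback, so the reward function need not be linear. When the feedback comes from users, some of it may be manipulated, and the learner rarely knows how much.

Qi et al. [1] introduced this problem and the algorithm R-NeuralUCB. Their main result, Theorem 5.6 of [1], bounds its regret by

$$\widetilde O\big(\tilde d\sqrt T+S\sqrt{\lambda\tilde dT}+C\tilde d/\beta\big).\tag{1}$$

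Here $\tilde d$ is the NTK effective dimension, $\lambda$ is the regularization parameter, and $\beta$ is a ratio of gradient norms.

This guarantee has three limitations. First, $1/\beta$ is at least of order $\sqrt{T/(\lambda\tilde d)}$ whenever (1) is nontrivial (Appendix A). Second, (1) can be linear in $T$ for every $\lambda$, even when $S=1$ and $C=0$. Third, the required width grows without bound as two distinct arms approach each other.

We address these limitations and answer the lower bound question of [1] for the NTK ball.

- **Proposed Algorithm.** Neural Audited Elimination (NeuralAE) combines layered elimination with random audits and Gaussian label perturbation. Its regret bound improves on (1), and its width depends on neither the reward function nor the spacing of the arms (Theorem 5.3).
- **Regret Frontier.** We characterize the trade-off between clean and corrupted regret, jointly in $T,K,S,C$ (Theorem 5.6). NeuralAE attains it in high dimension. A second algorithm, LocalE, attains it in each fixed dimension using local polynomials.
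- **Lower Bound.** The lower bound applies to every algorithm. It also yields the minimax regret for a known corruption level (Corollary 5.7), and hence the price of not knowing that level.

## 2 Related Works

**Contextual Bandits with Adversarial Corruptions.** With a known budget, the optimal corruption term for linear rewards is $dC$ [3, 4, 5], and this extends to adversarial linear rewards [6]. For kernel bandits on a fixed domain, [7] obtains $\tilde d^{3/2}C$, and [8] proves lower bounds. Known budgets are also treated for general function classes [9] and smooth rewards [10]. With an unknown budget, small clean regret forces linear regret under a moderate attack [3, Theorem 4.12]. This tension is studied for bandits without contexts in [11, 12]. We know of no earlier characterization of it for contextual kernel or neural bandits.

**Neural Contextual Bandits.** The bound $\widetilde O(\tilde d\sqrt T)$ of NeuralUCB [2] can be linear in $T$ [13]. Layered elimination [14, 15] gives $\widetilde O(\sqrt{\tilde dT})$ on clean rewards [16] and tolerates misspecification [17]. It needs arms fixed in advance, as adaptive arms are provably harder for linear rewards [18]. Inverse gap weighting [19, 20] trades exploration cost against squared prediction error. Our levels come from [14, 15], and our audit rates are modelled on [19, 20]. Other borrowed ideas are credited where they are used.

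## 3 Problem Definition

Let $K,T,d\ge2$. Round $t\in[T]$ offers a list $\mathcal X_t$ of $K$ arms on the unit sphere $\mathbb S^{d-1}$. The lists are arbitrary, may contain duplicates, and are fixed before the interaction. The learner pulls $x_t\in\mathcal X_t$ and receives

$$r_t=h(x_t)+\epsilon_t+c_t .$$

The unknown function $h$ takes values in $[0,1]$ on the offered arms. The noises of the $KT$ arms are independent, centered and $1$-sub-Gaussian. Larger noise is handled by rescaling the rewards.

**Learning Objective.** With $x_t^*$ a maximizer of $h$ on $\mathcal X_t$, the regret is $R(T)=\sum_t\big(h(x_t^*)-h(x_t)\big)$.

**Corruption Level.** The adversary chooses $c_t\in[-1,1]$ after seeing $x_t$, $\epsilon_t$ and the entire past. This range is implied by the bounded means in [1]. The level $C=\sum_t|c_t|$ may be random and is not given to the learner.

The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors, and $z_+=\max\{z,0\}$.

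## 4 Proposed Algorithm: Neural Audited Elimination (NeuralAE)

**Network Structure.** As in [1], we use the ReLU network

$$f(x;\theta)=\sqrt m\,\theta_L\sigma(\theta_{L-1}\cdots\sigma(\theta_1x))$$

of depth $L\ge2$ and width $m$. The initial parameters $\theta_0$ have independent $\mathcal N(0,2/m)$ entries. Put

$$F(x;\theta)=f(x;\theta)-f(x;\theta_0),\qquad \phi(x)=\nabla_\theta f(x;\theta_0)/\sqrt m .$$

Table 1: Regret bounds up to logarithms. The function $\Phi_a$ is defined in (5).

| Algorithm | Reward function | $C$ | Regret |
|---|---|---|---|
| CW-OFUL [3] | Linear | Known | $d\sqrt T+dC$ |
| Phased elimination [7] | Kernelized, fixed domain | Known | $\sqrt{\tilde dT}+\tilde d^{3/2}C$ |
| R-NeuralUCB [1] | Arbitrary | Unknown | (1) |
| NeuralAE | Arbitrary | Unknown | (4) |
| NeuralAE | NTK ball, high dimension | Unknown | $B+\Phi_0(B,C)$, optimal |
| LocalE (Appendix C) | NTK ball, fixed dimension | Unknown | $B+\Phi_{1/(d-1)}(B,C)$, optimal |

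**Levels.** The inputs are $\lambda>0$, an exploration coefficient $b\ge1$, and an audit budget $B\in[1,T]$. For $s=0,\dots,\bar s:=\lceil\log_2(T/B)\rceil$, set

$$\Delta_s=2^{-s},\qquad p_s=\min\{1,B/(T\Delta_s)\}.$$

Level $s$ keeps its own records $\mathcal P_s$, initially empty, together with

$$\Sigma_s=\lambda I+\sum_{(x,y)\in\mathcal P_s}\phi(x)\phi(x)^\top,\qquad \Gamma_s=1+\log\det(\Sigma_s/\lambda),\qquad \rho_s=\frac{\Delta_s}{b}\sqrt{\frac{\Gamma_s}{T}}.$$

An additional subscript $t$ denotes the value at the start of round $t$.

**Model Training.** The parameters $\theta^{(s)}$ result from $J$ gradient descent steps of size $\eta$, started at $\theta_0$, on the loss

$$\frac12\sum_{(x,y)\in\mathcal P_s}\big(F(x;\theta)-y\big)^2+\frac{m\lambda}2\|\theta-\theta_0\|^2.\tag{2}$$

The estimate $\hat h_s$ is $F(\cdot;\theta^{(s)})$ clipped to $[0,1]$.

---

**Algorithm 1** NeuralAE, round $t$

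1. Set $\mathcal A_0=\mathcal X_t$. For $s=0,1,\dots$, repeat steps 2–4 until an arm is pulled.
2. *Probe.* If some $x\in\mathcal A_s$ has $\|\phi(x)\|^2_{\Sigma_s^{-1}}>\rho_s$, pull the first such arm.
3. *Audit.* Otherwise, with probability $p_s$, pull a uniformly random arm of $\mathcal A_s$.
4. *Eliminate.* If no arm was pulled, set
$$\mathcal A_{s+1}=\{x\in\mathcal A_s:\ \hat h_s(x)\ge\max\nolimits_{\mathcal A_s}\hat h_s-2\Delta_s\}.\tag{3}$$
5. Let $s_t$ be the level of the pull. After receiving $r_t$, draw $\zeta_t\sim\mathcal N(0,1)$ and put $y_t=r_t+\zeta_t$. Add $(x_t,y_t)$ to $\mathcal P_{s_t}$ and retrain that level.

---

**Arm Selection.** Each round ends because $p_{\bar s}=1$. Probes control the noise. Audits expose errors that the confidence widths cannot detect, whether they come from corruption or from regularization.

**Label Perturbation.** Layered elimination relies on each level's arms being independent of its noise. An adaptive adversary destroys this independence, since it can observe the noise at one level and then corrupt an earlier level. The variables $\zeta_t$ let us bound this effect by a change of measure.

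## 5 Theoretical Analysis

**The Kernel.** Let $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=u\kappa_0(u)+\frac1\pi\sqrt{1-u^2}$. Starting from $\Psi_1=\Theta_1=\langle x,x'\rangle$, define

$$\Psi_l=\kappa_1(\Psi_{l-1}),\qquad \Theta_l=\Theta_{l-1}\kappa_0(\Psi_{l-1})+\Psi_l .$$

The NTK is $\Theta=\Theta_L$, and $\mathcal H$ is its reproducing kernel Hilbert space. Note that $\Theta(x,x)=L$. With depths indexed alike, the kernel of [1] is $(\Theta_L+\Psi_L)/2$. It lies between $\Theta/2$ and $\Theta$ in the semidefinite order, so the two conventions differ only in constants.

**Definition 5.1** (Effective dimension and fitting cost). List the $2T$ arms $x_1,x_1^*,\dots,x_T,x_T^*$ with repetitions. Let $\mathbf H$ be their NTK Gram matrix and $\mathbf h$ their vector of mean rewards. Set

$$\tilde d=1+\log\det(I+\mathbf H/\lambda),\qquad \mathcal E_\lambda=\lambda\,\mathbf h^\top(\mathbf H+\lambda I)^{-1}\mathbf h .$$

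The effective dimension in [1] uses $T$ further arms and a logarithmic normalization.

**Fact 5.2.** We have $\tilde d\le1+2LT/\lambda$. If some $g$ with $\|g\|_{\mathcal H}\le S$ agrees with $h$ on the listed arms, then $\mathcal E_\lambda\le\lambda S^2$.

The first claim bounds the log-determinant by the trace. The second holds because $\mathcal E_\lambda$ is the minimum over $g\in\mathcal H$ of $\lambda\|g\|_{\mathcal H}^2+\sum(g-h)^2$, with the sum over the listed arms. The norm parameter $S$ of [1] meets this hypothesis.

### 5.1 Regret Analysis for NeuralAE

**Theorem 5.3.** *Let $\delta\in(0,1)$ and $\ell=\log(4KT/\delta)$. Take $m\ge\mathrm{poly}(T,L,\lambda^{-1},\ell)$, $\eta=1/(m(\lambda+2LT))$, and a sufficiently large $J=\widetilde O(1+LT/\lambda)$. For every reward function and every adversary, with probability at least $1-\delta$, NeuralAE satisfies*

$$R(T)\le O(\ell^2)\left[b\sqrt{\tilde dT}+B+\min\Big\{\frac{\sqrt{\tilde dT}}b,\ \frac{KT}B\Big\}\,(1+\mathcal E_\lambda+C)\right].\tag{4}$$

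The proof is in Appendix B.

**Remark 5.4** (Comparison with R-NeuralUCB). Let $S\ge1$, and let $\lambda\ge S^{-2}$ as in [1]. Taking $b=S\sqrt\lambda$ and $B=1$ gives

$$R(T)=\widetilde O\Big(S\sqrt{\lambda\tilde dT}+\frac CS\sqrt{\tilde dT/\lambda}\Big).$$

The term $\tilde d\sqrt T$ of (1) disappears. By Appendix A, the corruption term is no larger than that of (1), up to logarithms. Taking $B$ of the order of the first term multiplies it by a further $\min\{1,K/\tilde d\}$. In both theorems, the data-dependent quantities refer to the algorithm's own trajectory.

**Remark 5.5** (No arm separation). The width in [1] is polynomial in the inverse least eigenvalue of the NTK matrix of distinct arms. No such quantity enters Theorem 5.3.

### 5.2 The Regret Frontier

Now assume $\|h\|_{\mathcal H}\le S$ with $S\ge1$. We consider two regimes.

- **High dimension:** $d\ge16\log(2KT)$ and $a=0$. Constants depend only on $L$.
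- **Fixed dimension:** $d\ge2$ and $a=1/(d-1)$. Constants depend only on $d$ and $L$.

Define

$$M_a=\min\big\{T,\ (S^2KT)^{\frac1{2+a}},\ (S^2T)^{\frac1{1+a}}\big\},\qquad B_a=\sqrt{TM_a},$$

$$\Phi_a(B,C)=T\,\min\{1,S(C/B)^{a/2}\}\,\min\{1,KC/B\}.\tag{5}$$

For a given algorithm, let $\mathfrak R(C)$ be its worst-case expected regret under standard Gaussian noise. The worst case ranges over such $h$, all arm lists, and all adversaries that spend at most $C$.

**Theorem 5.6.** *The following hold in both regimes.*

*(i) For every $B\in[B_a,T]$, there is an algorithm that is not given $C$ and that, against every adversary, satisfies with probability at least $1-\delta$*

$$R(T)\le\widetilde O\big(B+\Phi_a(B,C)\big).$$

*In high dimension, it is NeuralAE with $b=1$ and $\lambda=T^2/B^2$. In fixed dimension, it is LocalE, whose guarantee also holds for adaptively chosen arms.*

*(ii) For every algorithm, its clean regret $B:=\mathfrak R(0)$ satisfies $B\ge\widetilde\Omega(B_a)$, and*

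$$\mathfrak R(C)\ge\widetilde\Omega\big(B+\Phi_a(B,C)\big)\qquad\text{for all }C\ge0 .$$

Part (i) is proved in Appendices B.4 and C, and part (ii) in Appendix D. Taking $\delta=1/T$ turns (i) into a bound in expectation. The contribution here is the dependence on $C$. The threshold $B_a$ only marks where the frontier begins, and for $a=0$ and $S=1$ it has the order of Abe and Long's lower bound for linear rewards [19].

**Corollary 5.7** (Known corruption level). *If the budget $C>0$ is known, the minimax regret is*

$$\widetilde\Theta\Big(B_a+\min\Big\{T,\ \sqrt{KTC},\ C\big(\tfrac{ST}C\big)^{\frac2{2+a}},\ C\big(\tfrac{SKT}C\big)^{\frac2{4+a}}\Big\}\Big).$$

**Proof.** The function $\Phi_a(\cdot,C)$ is a minimum of four nonincreasing functions, whose fixed points are the four entries above. Their minimum $B^*$ is thus the fixed point of $\Phi_a(\cdot,C)$, and $B+\Phi_a(B,C)\ge B^*$ for all $B$. Apply (ii), and apply (i) with $B=\max\{B_a,B^*\}$. ∎

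**Remark 5.8** (Price of an unknown level). Take $K=2$, $S=1$ and $d=2$. A learner with optimal clean regret can achieve $\min\{T,\,T^{2/3}+C^{3/2}\}$ and no better. A learner that knows $C$ achieves $T^{2/3}+T^{2/5}C^{3/5}$. In high dimension, the two rates are $\min\{T,\,T^{3/4}+CT^{1/4}\}$ and $T^{3/4}+\sqrt{TC}$.

**Remark 5.9** (Comparison with inverse gap weighting). Counting corruption as regression error in the analysis of [20] leads to $B+\frac{KT}B(\tilde d+\mathcal E_\lambda+C)$, so the term $KTC/B$ alone is not new. With $b=1$, Theorem 5.3 removes the factor $K$ from $\tilde d$. In high dimension, this extends the attainable range from $B\gtrsim\sqrt{SK}\,T^{3/4}$ to the whole frontier. In fixed dimension, Theorem 5.6 gains the further factor $\min\{1,S(C/B)^{a/2}\}$.

## 6 Conclusion and Future Direction

We determined the regret frontier for the NTK ball under unknown corruption, in fixed and in high dimension, and strengthened the data-dependent guarantee of [1]. Two questions remain. The optimal algorithm in fixed dimension uses local polynomials, and we do not know whether a globally trained network can match it. Our analysis of NeuralAE also requires the arms to be fixed in advance.

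## A Complementary Discussions on the Bound (1)

**The size of $\beta$.** Along a run of R-NeuralUCB, write $u_t(x)=\nabla_\theta f(x;\theta_{t-1})/\sqrt m$ and $u_t=u_t(x_t)$. Let $\bar\Sigma_t=\lambda I+\sum_{\tau\le t}u_\tau u_\tau^\top$. Define $\bar\Sigma^{(\kappa)}_t$ by multiplying the sum by $\kappa^2$, for a constant $\kappa\in(0,1)$. By [1, Eq. (4) and Section 5.1], for all $\tau<t$,

$$\beta\le\frac{\min_{x\in\mathcal X_t}\|u_t(x)\|^2_{\bar\Sigma_{t-1}^{-1}}}{\|u_\tau\|_{(\bar\Sigma^{(\kappa)}_{\tau-1})^{-1}}\ \|u_t\|_{(\bar\Sigma^{(\kappa)}_{t-1})^{-1}}}.$$

Take $\tau=1$ and use $\bar\Sigma^{(\kappa)}_{t-1}\preceq\bar\Sigma_{t-1}$. This gives $\beta\le\sqrt\lambda\,\|u_t\|_{\bar\Sigma_{t-1}^{-1}}/\|u_1\|$ for all $t\ge2$.

Let $\bar\Gamma=\log\det(\bar\Sigma_T/\lambda)=\sum_t\log(1+\|u_t\|^2_{\bar\Sigma_{t-1}^{-1}})$. Lemmas C.2, C.3 and G.6 of [1] give $\bar\Gamma=\widetilde O(\tilde d)$ and $\|u_1\|=\Omega(1)$. If $\bar\Gamma>T-1$, then (1) is trivial. Otherwise some $t\ge2$ has $\|u_t\|^2_{\bar\Sigma_{t-1}^{-1}}\le2\bar\Gamma/(T-1)$. Hence

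$$\beta^{-1}\ge\|u_1\|\sqrt{\frac{T-1}{2\lambda\bar\Gamma}},\qquad C\tilde d/\beta=\widetilde\Omega\big(C\sqrt{\tilde dT/\lambda}\big).$$

**The worst case.** In high dimension, offer $KT$ distinct arms from Lemma D.1. Their Gram matrix has least eigenvalue $\widetilde\Omega(1)$, so $\tilde d=\widetilde\Omega(T\min\{1,1/\lambda\})$. For $S\ge1$, the first two terms of (1) then sum to $\widetilde\Omega(T)$ for every $\lambda$.

## B Regret Analysis for NeuralAE

**Outline.** Subsection B.1 reduces regret to the prediction error in excess of $\Delta_s$. Subsection B.2 splits the residuals into a part that is harmless at every arm and a part of small Euclidean norm. Subsection B.3 bounds the excess error in two ways, one for each entry of the minimum in (4). Throughout, $\delta'=\delta/(10(\bar s+1))$, so $\log(1/\delta')=O(\ell)$.

### B.1 Bounding single-round regret

For $q:\mathcal X_t\to[0,1]$, define $e_{t,s}(q)=\big(\max_{\mathcal A_s}|\hat h_s-q|-\Delta_s\big)_+$.

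**Lemma B.1.** *Under rule (3), with arbitrary estimates $\hat h_j$, every $x\in\mathcal A_s$ satisfies*

$$\max_{\mathcal X_t}q-q(x)\le8\Delta_s+2\sum_{j<s}e_{t,j}(q).$$

**Proof.** The case $s=0$ is trivial. If level $j$ removes a maximizer of $q$ on $\mathcal A_j$, a surviving arm has an estimate larger by more than $2\Delta_j$. Both estimates are accurate to $\Delta_j+e_{t,j}(q)$. Thus $\max_{\mathcal A_j}q-\max_{\mathcal A_{j+1}}q\le2e_{t,j}(q)$.

Also, every $x\in\mathcal A_s$ has $\max_{\mathcal A_{s-1}}q-q(x)\le4\Delta_{s-1}+2e_{t,s-1}(q)$. Add this to the first inequality for each $j<s-1$. ∎

### B.2 Splitting the residuals

Fix a level $s$, and let $I=\{t:s_t=s\}$. For $z\in\mathbb R^I$, the ridge prediction in round $t$ from labels $z$ is

$$P_t[z](x)=\phi(x)^\top\Sigma_{t,s}^{-1}\sum_{\tau\in I,\ \tau<t}z_\tau\phi(x_\tau).$$

As a linear functional of $z$, it has norm at most $\|\phi(x)\|_{\Sigma_{t,s}^{-1}}$. Define the closed convex set

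$$\mathcal K=\big\{z:\ |P_t[z](x)|\le15\sqrt\ell\,\|\phi(x)\|_{\Sigma_{t,s}^{-1}}\ \text{ for all }t\in[T],\ x\in\mathcal X_t\big\}.$$

**Lemma B.2.** *With probability at least $1-\delta'$, the residual vector $\xi=(y_t-h(x_t))_{t\in I}$ can be written as $\xi'+v$, with $\xi'\in\mathcal K$ and $\|v\|^2\le400\big(C+2\log(2/\delta')\big)$.*

**Proof.** Condition on $\theta_0$, and put $W=\operatorname{dist}(\xi,\mathcal K)^2/400$. Let $\mathbb E_0$ denote expectation when all $c_t=0$.

*Step 1: independence without corruption.* Draw the learner's coins in advance. For each arm, round and level, also draw an independent copy of that arm's noise plus a standard Gaussian. Using the copy belonging to the actual pull does not change the law of the run.

Probes and audits at level $s$ never consult that level's labels. By induction on levels and rounds, $I$ and $(x_t)_{t\in I}$ are functions of the coins and of the copies at levels below $s$. Conditionally on these, $\mathcal K$ is fixed, and $\xi$ has independent, centered, $\sqrt2$-sub-Gaussian coordinates.

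*Step 2: $\mathbb E_0e^W\le2$.* Let $X$ be centered and $1$-sub-Gaussian, let $g\sim\mathcal N(0,1)$, and put $c=10/\sqrt2>2\pi$. For $u\ge0$,

$$\mathbb E(\pm X-u)_+\le\int_u^\infty e^{-r^2/2}dr\le\sqrt{\frac\pi2}\,e^{-u^2/2}\le\frac{c\,e^{-u^2/c^2}}{2\sqrt{2\pi}}\le\mathbb E(cg-u)_+ .$$

The last step uses $\mathbb E(cg-u)_+=\frac c{\sqrt{2\pi}}\int_0^\infty re^{-(r+u/c)^2/2}dr$ and $(r+u/c)^2/2\le r^2+u^2/c^2$.

Every convex function on $\mathbb R$ is an affine function plus a nonnegative mixture of these hinges. We may therefore replace the coordinates of $\xi$, one at a time, by those of $10G$, with $G$ standard Gaussian, without decreasing the mean of a convex function. Since $\mathcal K$ is convex, so is $e^W$ as a function of $\xi$.

Maurey's inequality [22] states that $\mathbb E\exp(\operatorname{dist}(G,A)^2/4)\le1/\Pr(G\in A)$ for measurable $A$. A union bound gives $\Pr(10G\notin\mathcal K)\le2KTe^{-\ell}\le1/2$. Taking $A=\mathcal K/10$ proves the claim.

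*Step 3: change of measure.* This step parallels the passage from high-probability privacy guarantees to robustness in [21]. In the corrupted run, let $\mathcal F_0$ be generated by all reward noises, the learner's coins and the adversary's random seed. Let $\mathcal F_t=\mathcal F_0\vee\sigma(\zeta_1,\dots,\zeta_t)$. Then $c_t$ is $\mathcal F_{t-1}$-measurable, so

$$Z=\exp\Big(-\sum_tc_t\zeta_t-\frac12\sum_tc_t^2\Big)$$

is a probability density. Under the measure it defines, the law on $\mathcal F_0$ is unchanged, and $\zeta_t+c_t$ is standard Gaussian given $\mathcal F_{t-1}$. The learner uses $c_t$ and $\zeta_t$ only through their sum. Therefore $\mathbb E[Ze^W]=\mathbb E_0e^W\le2$.

Since $\sum_tc_t^2\le C$, we also have $\mathbb E[Z^{-1}e^{-C}]\le\mathbb E\exp(\sum_tc_t\zeta_t-\frac12\sum_tc_t^2)=1$. Cauchy–Schwarz gives $\mathbb Ee^{(W-C)/2}\le\sqrt2$. Apply Markov's inequality, and let $\xi'$ be the projection of $\xi$ onto $\mathcal K$. ∎

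### B.3 Bounding cumulative regret (Proof of Theorem 5.3)

For adapted $Y_t\in[0,1]$ with conditional means $\bar Y_t$, each of the inequalities

$$\sum_tY_t\le2\sum_t\bar Y_t+\log\frac1{\delta'},\qquad \sum_t\bar Y_t\le2\sum_tY_t+2\log\frac1{\delta'}\tag{B.1}$$

holds with probability at least $1-\delta'$. Indeed, $e^{Y_t-2\bar Y_t}$ and $e^{\bar Y_t/2-Y_t}$ have conditional mean at most one.

We use each of these and Lemma B.2 once per level, and Lemma E.1 once. The total failure probability is at most $\delta$. We may assume $2\tilde d\le T$, since (4) is otherwise trivial. By Lemma E.1(i),

$$\rho_{t,s}\le\Delta_s\bar\rho\le1,\qquad\text{where }\ \bar\rho=b^{-1}\sqrt{2\tilde d/T}.$$

**Cost of probes and audits.** A probe increases $\Gamma_s$ by at least $\rho_s/2$. It thus increases $\sqrt{\Gamma_s}$ by at least $\rho_s/(5\sqrt{\Gamma_s})=\Delta_s/(5b\sqrt T)$. So level $s$ makes at most $5b\sqrt{2\tilde dT}/\Delta_s$ probes.

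For audits, apply (B.1) to $Y_t=\Delta_s\mathbf 1\{\text{audit at level }s\}$, for which $\bar Y_t\le B/T$. Summing over the $O(\ell)$ levels gives

$$\sum_t\Delta_{s_t}\le O(\ell)\big(b\sqrt{\tilde dT}+B+\ell\big).\tag{B.2}$$

**Removing the noise.** Fix $s<\bar s$. Call a round *ready* if it reaches level $s$ and does not probe there. Only ready rounds contribute a term $e_{t,s}$ when Lemma B.1 is applied to $x_t\in\mathcal A_{s_t}$.

Take $\xi',v$ from Lemma B.2, and set $z_\tau=h(x_\tau)+v_\tau$, so that $y=z+\xi'$. In a ready round, Lemma E.1(iii) and the AM–GM inequality give, for $x\in\mathcal A_s$,

$$|F(x;\theta^{(s)})-P_t[z](x)|\le\frac1T+15\sqrt{\ell\rho_{t,s}}\le\frac{\Delta_s}2+\omega_t,\qquad \omega_t:=\frac1T+\frac{113\,\ell\rho_{t,s}}{\Delta_s}.\tag{B.3}$$

Here $\omega_t$ is known at the start of round $t$, and $\sum_t\omega_t=O(\ell\sqrt{\tilde dT})$. With $w^*$ from Lemma E.1(ii), put

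$$U=\lambda\|w^*\|^2+\sum_{\tau\in I}\big(z_\tau-\langle w^*,\phi(x_\tau)\rangle\big)^2\le4\mathcal E_\lambda+2\|v\|^2=O(\mathcal E_\lambda+C+\ell).$$

**First bound: confidence widths.** Let $\hat w_t$ minimize the ridge objective with labels $z$ before round $t$. At any $w$, this objective equals its minimum plus $\|w-\hat w_t\|^2_{\Sigma_{t,s}}$. Hence $\|w^*-\hat w_t\|^2_{\Sigma_{t,s}}\le U$.

Let $q$ be $\langle w^*,\phi(\cdot)\rangle$ clipped to $[0,1]$. In a ready round, (B.3) gives, on $\mathcal A_s$,

$$|\hat h_s-q|\le\Delta_s/2+\omega_t+\sqrt{\Delta_s\bar\rho U}\le\Delta_s+\omega_t+\bar\rho U/2 .$$

The excess errors $e_{t,s}(q)$ therefore sum to at most $\sum_t\omega_t+T\bar\rho U/2$. By Cauchy–Schwarz and Lemma E.1(ii), replacing $q$ by $h$ at the pulled and optimal arms costs at most

$$2\sqrt{T\mathcal E_\lambda}\le b\sqrt T+\mathcal E_\lambda\sqrt T/b .$$

Lemma B.1, summed over rounds, and (B.2) now give (4) with the first entry of the minimum.

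**Second bound: audits.** Take $q=h$. In a ready round, let

$$X_t(x)=\big(|\hat h_s(x)-h(x)|-\Delta_s-\omega_t\big)_+\in[0,1].$$

Set $Y_t=X_t(x_t)$ if round $t$ audits at level $s$, and $Y_t=0$ otherwise. Condition on everything that precedes the level-$s$ coin of round $t$. In a ready round, $\bar Y_t\ge(p_s/K)\max_{\mathcal A_s}X_t$.

Write $D_t=P_t[z](x_t)-h(x_t)$. At an audit, (B.3) gives

$$Y_t\le(|D_t|-\Delta_s/2)_+\le D_t^2/(2\Delta_s).$$

Completing the square shows that record $t\in I$ increases the minimum of the ridge objective by exactly $(D_t-v_t)^2/(1+\|\phi(x_t)\|^2_{\Sigma_{t,s}^{-1}})$, which is the identity of [23]. These increments sum to at most $U$. At audits, the denominator is at most $2$. Consequently,

$$\sum_{\text{audits}}D_t^2\le4U+2\|v\|^2 .$$

Using (B.1) and $1/p_s=T\Delta_s/B$, we obtain

$$\sum_{t\text{ ready}}e_{t,s}(h)\le\sum_t\omega_t+\frac{KT}B\Big(4U+2\|v\|^2+2\log\frac1{\delta'}\Big).$$

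Lemma B.1 and (B.2) give (4) with the second entry of the minimum. ∎

### B.4 Proof of Theorem 5.6(i) in high dimension

The case $B=T$ is trivial. Otherwise $B\ge B_0$ implies $B^4\ge S^2KT^3$. Take $b=1$ and $\lambda=T^2/B^2$. Fact 5.2 gives

$$\sqrt{\tilde dT}\le\sqrt{T+2LB^2}=O(\sqrt L\,B),\qquad \frac{KT}B(1+\mathcal E_\lambda)\le\frac{2S^2KT^3}{B^3}\le2B .$$

Theorem 5.3 yields $R(T)=\widetilde O(B+KTC/B)$. Combine this with $R(T)\le T$. The argument is valid for every $d$. ∎

## C A Localized Algorithm: LocalE

In this appendix, $a=1/(d-1)$ and $\ell=\log(4KTS/\delta)$. The symbols $c_1,\dots,c_4$ denote constants depending only on $d$ and $L$. We assume $B_a\le B<T$, as $B=T$ is trivial.

LocalE borrows adaptive partitions from [24], local polynomial models from [25], and sample weights from [3]. Its cells expire after a fixed number of appearances, which limits how long one corruption can matter.

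### C.1 Local approximation

Radial projection identifies the sphere with the $2d$ faces of a cube, each a copy of $[0,1]^{d-1}$. A *cell* is a dyadic subcube of a face. Boundary points are assigned by a fixed rule.

For a cell $Q$, let $\psi_Q(x)$ list the monomials of degree less than $d/2$, in coordinates that rescale $Q$ to the unit cube. Normalize by a constant so that $\|\psi_Q\|\le1$. Let $\langle w_Q,\psi_Q\rangle$ be a best uniform approximation to $h$ on $Q$, with error $\gamma_Q$. Since $|h|\le\sqrt LS$, equivalence of norms on polynomials gives $\|w_Q\|=O(S)$.

**Lemma C.1.** *The cells of side at most $r$ satisfy $\sum_Q\gamma_Q^2\le c_4S^2r$.*

**Proof.** By Fact E.2, $h$ has Sobolev $H^{d/2}$ norm $O(S)$ on the sphere, and hence on each face. On the unit cube, the Bramble–Hilbert lemma [26] gives $\inf_P\|g-P\|_{H^{d/2}}=O(|g|_{H^{d/2}})$. Here $P$ has degree less than $d/2$, and $|\cdot|$ is the top-order seminorm, of Slobodeckij type for odd $d$.

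As $d/2>(d-1)/2$, this norm controls the supremum norm. Rescaling to a cell of side $r'$ gives $\gamma_Q^2=O(r')\,|h|^2_{H^{d/2}(Q)}$. Squared seminorms over cells of equal side sum to $O(S^2)$. Now sum over dyadic $r'\le r$. ∎

### C.2 The algorithm

Use $\Delta_s$ and $\bar s$ from Section 4. For $s<\bar s$, with $c_1\ge1$ large and $c_2\le1/6$ small, set

$$N_s=\Big\lceil\min\big\{(c_1\ell S/\Delta_s)^{2/a},\ B\Delta_s\big\}\Big\rceil,\qquad n_s=\Big\lceil\frac{KT}{N_s}\Big\rceil,\qquad \rho_s=\frac{c_2\Delta_sN_s}{\ell B}.$$

Both entries of the minimum are at least one, since $B\Delta_s>B^2/T\ge1$. Thus $N_s\le T$, $n_s\le2KT/N_s$, and $\rho_s\le2c_2\Delta_s^2/\ell\le1$.

Level $s$ starts with the coarsest dyadic partition of side at most $N_s^{-a}$. Each current cell $Q$ keeps its own weighted records and

$$V_Q=S^{-2}I+\sum_\tau\alpha_\tau\psi_Q(x_\tau)\psi_Q(x_\tau)^\top,\qquad \hat w_Q=V_Q^{-1}\sum_\tau\alpha_\tau r_\tau\psi_Q(x_\tau).$$

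On $Q$, the estimate is $\hat h_s=\langle\hat w_Q,\psi_Q\rangle$. A round *hits* a current cell if it offers an arm in that cell.

---

**Algorithm 2** LocalE, round $t$

1. Set $\mathcal A_0=\mathcal X_t$. For $s=0,\dots,\bar s-1$, repeat steps 2–3 until an arm is pulled.
2. *Probe.* If some $x\in\mathcal A_s$, lying in cell $Q$, has $\|\psi_Q(x)\|^2_{V_Q^{-1}}>\rho_s$, pull it. Record it in $Q$ with weight $\alpha_t=\sqrt{\rho_s}/\|\psi_Q(x)\|_{V_Q^{-1}}\le1$.
3. *Eliminate.* Otherwise form $\mathcal A_{s+1}$ by (3).
4. If no arm was pulled, pull any arm of $\mathcal A_{\bar s}$ and set $s_t=\bar s$.
5. At every level $s<\bar s$, replace each cell that has been hit in $n_s$ rounds by its $2^{d-1}$ children, with empty records.

---

### C.3 Regret analysis (Proof of Theorem 5.6(i) in fixed dimension)

**Cost of probes.** A round hits at most $K$ cells per level. Level $s$ therefore makes at most $KT/n_s\le N_s$ splits and creates $O(N_s)$ cells. Each probe multiplies $\det V_Q$ by at least $1+\rho_s$, so each cell receives $O(\ell/\rho_s)$ probes. Hence

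$$\sum_t\Delta_{s_t}\le T\Delta_{\bar s}+\sum_{s<\bar s}O(\Delta_sN_s\ell/\rho_s)=O(\ell^3B).\tag{C.1}$$

**Error in one cell.** We use the self-normalized inequality [27, Theorem 1], with predictable vectors $\sqrt{\alpha_\tau}\psi_Q(x_\tau)$ and $1$-sub-Gaussian noises $\sqrt{\alpha_\tau}\epsilon_\tau$. With probability at least $1-\delta''$, at all times,

$$\Big\|\sum_\tau\alpha_\tau\epsilon_\tau\psi_Q(x_\tau)\Big\|^2_{V_Q^{-1}}\le\log\det(S^2V_Q)+2\log(1/\delta'').$$

Take a union bound over the $O(T\ell)$ cells, indexed by order of creation. With probability at least $1-\delta$, all these quantities are $O(\ell)$. This is the only probabilistic step, and it permits adaptive arms.

Let $C_Q$ be the total corruption ever recorded in $Q$. Since $V_Q$ only increases, every record satisfies $\alpha_\tau\|\psi_Q(x_\tau)\|_{V_Q^{-1}}\le\sqrt{\rho_s}$. The triangle inequality gives

$$\|\hat w_Q-w_Q\|_{V_Q}\le\|w_Q\|/S+O(\sqrt\ell)+\sqrt{\rho_s}\,\big(C_Q+O(\ell/\rho_s)\gamma_Q\big).$$

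If a round reaches level $s$ and does not probe there, every arm of $\mathcal A_s$ has $\|\psi_Q(x)\|_{V_Q^{-1}}\le\sqrt{\rho_s}$. For small enough $c_2$, such an arm satisfies

$$|\hat h_s(x)-h(x)|\le\Delta_s/3+\rho_sC_Q+c_3\ell\gamma_Q ,$$

where $c_3$ does not depend on $c_1$ or $c_2$. With maxima over the level-$s$ cells hit in round $t$,

$$e_{t,s}(h)\le\max_Q(c_3\ell\gamma_Q-\Delta_s/3)_++\max_Q(\rho_sC_Q-\Delta_s/3)_+ .\tag{C.2}$$

**The approximation term.** By Lemma C.1, the cells ever used at level $s$ satisfy $\sum_Q\gamma_Q^2\le c_4S^2N_s^{-a}$. Choose $c_1\ge3c_3\sqrt{c_4}$. If $N_s\ge(c_1\ell S/\Delta_s)^{2/a}$, the first term of (C.2) vanishes.

Otherwise $N_s\ge B\Delta_s\ge M:=B^2/T$. Each cell is hit at most $\min\{T,n_s\}$ times, so Cauchy–Schwarz gives

$$\sum_t\max_Q\gamma_Q\le\Big(T\min\{T,n_s\}\sum_Q\gamma_Q^2\Big)^{1/2}=O\Big(T\sqrt{S^2M^{-a}\min\{1,K/M\}}\Big).$$

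Since $M_a\le M<T$, we have $M^{2+a}\ge S^2KT$ or $M^{1+a}\ge S^2T$. In either case the right side is $O(\sqrt{MT})=O(B)$. Over all levels, the approximation term contributes $O(\ell^2B)$.

**The corruption term.** Let $\Delta^*=c_1\ell S(C/B)^{a/2}$. If $\Delta_s\ge\Delta^*$, then $N_sC\le2B$. Thus $\rho_sC\le\Delta_s/3$, and the second term of (C.2) vanishes. We treat the remaining levels in two ways.

First, each cell is hit at most $n_s$ times. The second term of (C.2) therefore sums over rounds to at most $\rho_sn_sC\le\Delta_sKTC/B$. Summing over levels with $\Delta_s<\Delta^*$ gives at most $2\min\{1,\Delta^*\}KTC/B$.

Second, let $s^*$ be the least $s\ge0$ with $\Delta_s<\Delta^*$, or $\infty$ if there is none. The candidate sets are nested, so Lemma B.1 applies to $x_t$ at level $\min\{s_t,s^*\}$. No corruption term then appears, and the added cost is at most $8T\min\{1,\Delta^*\}$.

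Combining the better of these bounds with Lemma B.1 and (C.1) gives $R(T)=O\big(\ell^3B+\ell\,\Phi_a(B,C)\big)$. ∎

## D Proof of the Lower Bound (Theorem 5.6(ii))

**Outline.** We divide time into blocks with fresh arms, as in [19]. A learner with small clean regret cannot test all of them thoroughly, so the adversary can hide one. The hiding argument follows [3, 4, 8], and its use across blocks resembles lower bounds for apple tasting [28]. The hidden arm's height produces the first minimum in (5). The length of its block produces the second.

### D.1 Interpolation in the NTK ball

**Lemma D.1.** *There is $c_0\ge1$, equal to $O(1)$ in fixed dimension and $O(\sqrt{\log(KT)})$ in high dimension, with the following property. For each $2\le N\le2KT$, there are $N$ points on the sphere at which every $v\in\mathbb R^N$ is interpolated by some $h$ with $\|h\|_{\mathcal H}^2\le c_0N^a\|v\|^2$.*

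**Proof.** *Fixed dimension.* For a suitable $r\asymp N^{-a}$, choose points $z_i$ such that the $2N$ balls of radius $r$ around $\pm z_i$ are disjoint. Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. Set

$$h(x)=\sum_iv_i\big[\chi(\|x-z_i\|^2/r^2)+\chi(\|x+z_i\|^2/r^2)\big].$$

Write $\nabla^2$ for the spherical Laplacian. Disjointness of the supports gives

$$\|h\|_{L^2}^2=O(r^{d-1})\|v\|^2,\qquad \|(I-\nabla^2)^dh\|_{L^2}^2=O(r^{d-1-4d})\|v\|^2 .$$

Let $h_n$ be the spherical harmonic component of degree $n$. On it, $I-\nabla^2$ has eigenvalue of order $(n+1)^2$. As $h$ is even, Fact E.2 and Hölder's inequality give

$$\|h\|_{\mathcal H}^2\lesssim\sum_n(n+1)^d\|h_n\|^2\le\Big(\sum_n\|h_n\|^2\Big)^{3/4}\Big(\sum_n(n+1)^{4d}\|h_n\|^2\Big)^{1/4}\lesssim r^{-1}\|v\|^2 .$$

*High dimension.* Draw the $z_i$ uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, some pair has $|\langle z_i,z_j\rangle|>1/2$ with probability at most $N(N-1)e^{-d/8}<1$. Fix points with no such pair.

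For $n\ge\log_2(2N)$, Gershgorin's theorem gives $[\langle z_i,z_j\rangle^n]_{ij}\succeq I/2$. All other entrywise powers are positive semidefinite. By the coefficient bound in Fact E.2, the NTK Gram matrix has least eigenvalue $\Omega((\log 2N)^{-1/2})$. Take the minimum-norm interpolant. ∎

In the instances below, short arm lists are padded with duplicates, and leftover rounds offer copies of a single point.

### D.2 The clean regret

Write $M=M_a\in[1,T]$, and put

$$k=\min\{K,\lfloor2M\rfloor\},\qquad j=\lceil M/k\rceil,\qquad n=\lfloor T/j\rfloor,\qquad \Delta=\tfrac14\sqrt{M/(c_0T)}.$$

Then $k\ge2$, $M\le jk\le3M$, $jn\ge T/2$, and $n\Delta^2/k\le1/16$.

Take $jk$ points from Lemma D.1. Each of $j$ blocks of length $n$ offers its own $k$ points. In each block, one independently and uniformly chosen point has mean $\Delta$, and the others have mean zero. Since $k=K$ or $k\ge M$,

$$\|h\|_{\mathcal H}^2\le c_0(jk)^aj\Delta^2\le\frac{9M^{2+a}}{16kT}\le S^2 .$$

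Following [29], compare a block with the experiment in which all of its means are zero. By Pinsker's and Jensen's inequalities, the good point is pulled at most

$$\frac nk+\frac n2\sqrt{\frac{n\Delta^2}k}\le\frac{5n}8$$

times in expectation. Thus $B=\mathfrak R(0)\ge\frac38jn\Delta=\Omega(B_a/\sqrt{c_0})$. In particular, $B=\widetilde\Omega(1)$.

### D.3 The corrupted regret

The function $\mathfrak R$ is nondecreasing, so $\mathfrak R(C)\ge B$. Also $\Phi_a(B,0)=0$, and $\Phi_a(B,C)=T$ for $C\ge B$. We may therefore assume $0<C\le B$. Put

$$N_0=\lceil8B/C\rceil,\qquad k=\min\{K-1,N_0\},\qquad j=\lceil N_0/k\rceil,\qquad N=jk,$$

$$\Delta=\min\Big\{\frac12,\ \frac S{\sqrt{5c_0(N+1)^a}}\Big\}.$$

Then $8B/C\le N\le18B/C$ and $1/j\ge\frac1{36}\min\{1,KC/B\}$. It follows that

$$\Delta T/j=\Omega\big(\Phi_a(B,C)/\sqrt{c_0}\big).\tag{D.1}$$

If $\Delta T/j\le16\max\{B,1\}$, then $\Phi_a(B,C)=\widetilde O(B)$ and we are done. Otherwise $j<T$, and $n=\lfloor T/j\rfloor$ satisfies $\Delta n\ge\Delta T/(2j)\ge8B$.

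**The instances.** Take points $z_0,\dots,z_N$ from Lemma D.1. Each of $j$ blocks of length $n$ offers $z_0$ and its own $k$ points among $z_1,\dots,z_N$. Let $h_0$ equal $\Delta$ at $z_0$ and zero at the other points. Let $h_i$ take the same values, except that $h_i(z_i)=2\Delta$. By the choice of $\Delta$, all these functions can be chosen with norm at most $S$.

**The clean run.** Run the algorithm on $h_0$ without corruption, and let $T_i$ count the pulls of $z_i$. Each such pull with $i\ge1$ costs $\Delta$, so $\sum_{i\ge1}\mathbb ET_i\le B/\Delta$. Some $i\ge1$ therefore has

$$\mathbb ET_i\le\frac B{\Delta N}\le\min\Big\{\frac C{8\Delta},\frac n8\Big\}.$$

By Markov's inequality, the event $T_i\le\min\{C/(2\Delta),n/2\}$ has probability at least $3/4$.

**The attack.** Now let the reward function be $h_i$. The adversary subtracts $2\Delta$ at each of the first $\lfloor C/(2\Delta)\rfloor$ pulls of $z_i$. It spends at most $C$ and keeps all means in $[0,1]$.

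Couple the two runs through the same noises and coins. On the event above they coincide, so the learner misses $z_i$ in at least half of its block. Each miss costs at least $\Delta$. Hence

$$\mathfrak R(C)\ge\tfrac38\Delta n\ge\tfrac3{16}\Delta T/j ,$$

and (D.1) completes the proof. ∎

## E Lemmas for Over-parameterized Networks

We use three published estimates. With probability at least $1-\delta/4$, they hold simultaneously for all offered arms $x,x'$. In the last two, $\theta$ ranges over $\|\theta-\theta_0\|\le\varrho$, where $\mathrm{poly}(L,\ell)\,m^{-3/2}\le\varrho\le1/\mathrm{poly}(L,\log m)$.

- **(N1)** [30, Theorem 3.1] If $m\ge\mathrm{poly}(L,1/\varepsilon)\,\ell$, then $|\langle\phi(x),\phi(x')\rangle-\Theta(x,x')|\le\varepsilon$.
- **(N2)** [31, Theorem 5], in the form of [2, Lemma B.5]: $\|\nabla f(x;\theta)-\nabla f(x;\theta_0)\|\le O(\varrho^{1/3}L^3\sqrt{\log m})\,\|\nabla f(x;\theta_0)\|$.
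- **(N3)** [32, Lemma 4.1]: $|F(x;\theta)-\langle\nabla f(x;\theta_0),\theta-\theta_0\rangle|\le O(\varrho^{4/3}L^3\sqrt{m\log m})$.

After rescaling the weights to unit variance, $\phi$ is exactly the gradient used in [30]. Our last-layer variance differs from that of [32] by a factor of two. This changes only constants, because $f$ is linear in that layer.

**Lemma E.1.** *Under the conditions of Theorem 5.3, with probability at least $1-\delta/2$:*

*(i) $\Gamma_s\le2\tilde d$ at all times and levels.*

*(ii) Some $w^*$ satisfies $\lambda\|w^*\|^2+\sum\big(h(x)-\langle w^*,\phi(x)\rangle\big)^2\le2\mathcal E_\lambda$, with the sum over the $2T$ arms of Definition 5.1.*

*(iii) $|F(x;\theta^{(s)})-P_t[y](x)|\le1/T$ for all levels $s$, rounds $t$ and arms $x\in\mathcal X_t$.*

**Proof.** Use (N1) with $\varepsilon=\min\{1,\lambda\}/(4T^2)$. Then $\|\phi\|^2\le2L$. The Gram matrix $\mathbf G$ of $\phi$ on the $2T$ listed arms has $\|\mathbf G-\mathbf H\|\le\lambda/(2T)$, so

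$$\tfrac12(\mathbf H+\lambda I)\preceq\mathbf G+\lambda I\preceq\big(1+\tfrac1{2T}\big)(\mathbf H+\lambda I).$$

The upper bound gives $\Gamma_s\le1+\log\det(I+\mathbf G/\lambda)\le\tilde d+1$, which proves (i). The minimum of the expression in (ii) is $\lambda\mathbf h^\top(\mathbf G+\lambda I)^{-1}\mathbf h$, so the lower bound proves (ii).

For (iii), with probability at least $1-\delta/4$, all labels are bounded in absolute value by some fixed $Y=O(\sqrt\ell)$. Change variables to $w=\sqrt m(\theta-\theta_0)$. Gradient descent on (2) then has step size $\eta'=1/(\lambda+2LT)$. The ridge solution $\hat w$ with labels $y$ has norm at most $Y\sqrt{T/\lambda}$. Put $r_0=1+2Y\sqrt{T/\lambda}$.

On the ball $\|w\|\le r_0$, (N2) and (N3) give

$$\|\nabla_wF-\phi\|\le\varepsilon_1,\qquad |F-\langle w,\phi\rangle|\le\varepsilon_1,\qquad \varepsilon_1=\mathrm{poly}(L,r_0)\,m^{-1/6}\sqrt{\log m}.$$

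On this ball, the gradient of (2) differs from the ridge gradient $\Sigma_s(w-\hat w)$ by at most

$$\varepsilon_2=T\varepsilon_1\big(\sqrt{2L}\,(1+r_0)+Y+\varepsilon_1\big).$$

Choose $m$ so that $\varepsilon_2\le\lambda$. Since $\lambda I\preceq\Sigma_s\preceq I/\eta'$, induction shows that the iterates stay in the ball and satisfy

$$\|w_j-\hat w\|\le(1-\eta'\lambda)^j\|\hat w\|+\varepsilon_2/\lambda .$$

The prediction error is thus at most $\varepsilon_1+\sqrt{2L}\,(r_0e^{-\eta'\lambda J}+\varepsilon_2/\lambda)$. This is at most $1/T$ when $J\ge(1+2LT/\lambda)\log(3\sqrt{2L}\,r_0T)$ and $m\ge\mathrm{poly}(T,L,\lambda^{-1},\ell)$. ∎

**Fact E.2** (Spectrum of the NTK). *The kernel $\Theta$ is a power series in $u=\langle x,x'\rangle$ with nonnegative coefficients. For even $n\ge2$, the coefficient of $u^n$ is $\Omega_L(n^{-3/2})$. In fixed dimension, the eigenvalue of $\Theta$ on spherical harmonics of degree $n$ is $O((n+1)^{-d})$ for all $n$, and $\Omega((n+1)^{-d})$ for even $n$.*

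**Proof.** Both $\kappa_0-\frac12$ and $\kappa_1$ have nonnegative Taylor coefficients. The recursion then shows that $\Theta$ dominates $2^{2-L}u\arcsin(u)/\pi$ coefficientwise, which gives the first two claims.

The eigenvalue asymptotics are [33, Proposition 5] for $L=2$ and [34, Corollary 3] for $L\ge3$. No even eigenvalue vanishes, since $u^n$ has a positive eigenvalue in degree $n$, and $u^2$ has one in degree zero. ∎
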